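\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{A Counting Proof of Stability for Flow-Controlled LLM Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A request to a large language model (LLM) occupies more memory with every token it generates. Dong and Cao proved that a server can be kept stable by limiting how many requests start in each time slot. Their proof uses a quadratic Lyapunov function, a second-moment assumption, and the Foster--Lyapunov criterion. We replace all three by counting the requests that start before the queue empties. The proof takes a few lines, needs only finite means, and bounds the time to clear a backlog. The same bound shows that the whole system converges to a unique stationary law, even when arrivals are correlated across classes. We also show that their overflow theorem for unknown output lengths follows from Markov's inequality.
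\end{abstract}

\section{Introduction}
An LLM server keeps a key-value (KV) cache for each request in progress. The cache grows until the request finishes, so a batch that fits in memory now may not fit a few steps later. A scheduler must start requests slowly enough to avoid overflow, yet quickly enough to keep up with demand.

Dong and Cao \citep{dong} meet both requirements with \emph{flow control}: at most $b_k$ requests of class $k$ may start in a slot. Let $\lambda_k$ be the arrival rate of the class, and let $w_k$ be the memory that one of its requests uses, summed over its lifetime. Their main result \citep[Theorem~3.3]{dong} says that the system is stable if $b_k>\lambda_k$ for every $k$ and $\sum_k b_kw_k$ is below the cache capacity. After bounding the memory, they derive a recursion for each queue, expand the drift of its square, control the remainder by a second moment, and apply the Foster--Lyapunov criterion \citep{meyn}.

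The drift analysis can be dropped. Until a queue empties, it starts exactly $b_k$ requests per slot, and it cannot start more requests than it has received. Taking expectations in this one inequality bounds the mean time to empty, which is what positive recurrence asks for. We obtain the following.

\begin{itemize}
\item We prove the stability theorem directly from the definition of positive recurrence, with no second-moment assumption (Theorem~\ref{thm:main}(i)--(ii)). The argument uses no stability criterion and no law of large numbers.
\item The proof in \citep{dong} treats the queues separately. One further comparison gives convergence of the joint state of all queues and active requests (Theorem~\ref{thm:main}(iii)).
\item We give a first-moment proof of the overflow theorem \citep[Theorem~3.6]{dong}, without its fictitious requests or McDiarmid's inequality (Theorem~\ref{thm:over}). Separately, we improve the constant computed in its proof, and show that the sampling convention implicit there cannot be dropped.
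\end{itemize}

\subsection{Related Work}

\paragraph{LLM Inference.} The model, both policies, and the idea of bounding memory by sorting requests by age are taken from \citep{dong}, which contains the only earlier proof of the stability theorem that we know of. Scheduling with a growing KV cache is studied by Jaillet et al.\ \citep{jaillet}. Feng, Yang, and Zhang \citep{feng} analyze staggered starts and account for each request by its memory-time area. Nie, Si, and Zhou \citep{nie} prove stability of work-conserving policies, in a model with free swapping, by the Foster--Lyapunov criterion. Ao et al.\ \citep{ao} propose rate-limited admission to prevent eviction cycles in a saturated server.

\paragraph{Queueing Theory.} Each class forms a discrete-time bulk service queue \citep{denteneer}, and the stability of such a queue under a first-moment condition is classical. One route is Foster's criterion with a linear function \citep{foster,pakes}. It relies on the general criterion and handles one queue at a time, since the sum of the queue lengths need not have negative drift outside a finite set. Another route, due to Lindley \citep{lindley} and Loynes \citep{loynes}, writes the queue as a maximum of partial sums, reverses time, and applies the strong law of large numbers.

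Our proof needs neither the criterion nor that representation, but its ingredients are also classical. The count is a truncated form of the standard argument for Wald's identity \citep{wald}, and a similar stopped sum appears inside the proof of Foster's criterion. Comparison with a queue started empty at a different time goes back to Loynes. Our contribution is to show that these two elementary steps suffice for the whole flow-controlled system.

\section{Model and Problem Formulation}

\subsection{Problem Formulation}
We use the model of \citep{dong}. One server with cache capacity $M>0$ runs in slots $t=1,2,\ldots$ and starts empty unless stated otherwise. A request has a prompt length $l$ and an output length $o$, both positive integers. It arrives at the beginning of a slot and waits until it is activated, possibly in the same slot. Under the policies considered here, it then generates one token per slot. It occupies $l+j$ units of memory in its $j$th active slot and leaves at the end of the $o$th. Its lifetime memory use is therefore
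\[
w(l,o)=\sum_{j=1}^{o}(l+j)=lo+\tfrac12(o+o^2).
\]
Let $U_t$ be the memory demanded in slot $t$, after activation and before any eviction. An \emph{overflow event} is a slot with $U_t>M$. In such a slot, requests are evicted until the rest fit. They lose their progress and rejoin the queue.

\subsection{Stability Criteria}
We call a Markovian queue \emph{positive recurrent} if, from every initial length including zero, it next reaches zero in finite expected time. The states reachable from zero then form its only closed communicating class, and that class is positive recurrent in the usual sense. Stability, as established in \citep[Appendix~A.2]{dong}, consists of two properties: memory never overflows, and the waiting queue of every class is positive recurrent.

\section{Methodology}
We treat known output lengths first and unknown output lengths second. All proofs are in Appendix~\ref{app}.

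\subsection{Known Output Length}
There are $m$ classes. Class $k$ has lengths $(l^{(k)},o^{(k)})$, and we write $w_k=w(l^{(k)},o^{(k)})$. In slot $t$ it receives $n_{t,k}$ requests, with $\E n_{t,k}=\lambda_k$. The vectors $(n_{t,1},\ldots,n_{t,m})$ are i.i.d.\ over time, and their coordinates may be dependent.

The policy \citep[Algorithm~1]{dong} has an integer budget $b_k$ for each class. In every slot it activates the $b_k$ oldest waiting requests of class $k$, or all of them if fewer are waiting. Let $Q_{t,k}$ be the number still waiting at the end of slot $t$, and put
\[
\tau_k=\inf\{t\ge1:Q_{t,k}=0\}.
\]
The state $X_t$ at the end of slot $t$ lists the queue lengths and, for each $k$ and $1\le j<o^{(k)}$, the number of active class-$k$ requests that have generated $j$ tokens. This number lies in $\{0,\ldots,b_k\}$. Thus $(X_t)$ is a Markov chain on a countable set.

\begin{theorem}\label{thm:main}
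Suppose that the integers $b_k>\lambda_k$ satisfy
\[
\sum_{k=1}^m b_k\Big(l^{(k)}o^{(k)}+\tfrac12\big(o^{(k)}+(o^{(k)})^2\big)\Big)\le M.
\]
Then the flow-controlled system is stable. More precisely, from every initial state:
\begin{enumerate}
\item[(i)] $U_t\le M$ for all $t$, so no request is evicted;
\item[(ii)] every queue is positive recurrent, with $\displaystyle \E\tau_k\le\frac{Q_{0,k}+b_k}{b_k-\lambda_k}$;
\item[(iii)] the law of $X_t$ converges in total variation to the unique stationary distribution of the chain.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) give \citep[Theorem~3.3]{dong}, without its second-moment assumption and with equality allowed in the memory condition. Part (iii) is additional. It holds even when the queues are never empty together. This happens, for instance, with budgets $(2,2)$ and arrival vectors $(3,0)$ and $(0,3)$ of equal probability.

\subsection{Unknown Output Length}
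Now the pairs $(l,o)$ are drawn from a distribution $\nu$, and the scheduler does not see $o$. The policy \citep[Algorithm~2]{dong} activates up to $B_t$ waiting requests in slot $t$, first in first out. On overflow it evicts the most recently activated requests. The budgets $B_t$ are i.i.d.\ integers, independent of the requests, with $0\le B_t\le A$ and $\E B_t=b>0$. Let $\mathcal H_t$ record the arrival counts, the budgets, and the lengths of all activated requests through slot $t$. It is trivial for $t\le0$.

\begin{assumption}\label{as}
There is an integer $C$ such that $l,o\le C$ under $\nu$. Given $\mathcal H_{t-1}$ and the number of activations in slot $t$, the length pairs of those activations are i.i.d.\ with law $\nu$.
\end{assumption}

The first sentence is \citep[Assumption~3.4]{dong}. The second is the convention used in \citep[Appendix~A.4]{dong}, where every activation is treated as an independent sample. In particular, a request receives new lengths when it restarts after eviction.

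\begin{theorem}\label{thm:over}
Under Assumption~\ref{as}, suppose that $b\,\E_\nu w(l,o)\le(1-\epsilon)M$ for some $\epsilon>0$. Then the expected number of overflow events in slots $1,\ldots,T$ is less than $T\exp(-cM^2)$, where $c>0$ depends only on $A$, $\epsilon$, and $C$.
\end{theorem}

This is \citep[Theorem~3.6]{dong}, whose constant also depends on $C$. It needs no concentration inequality because overflow is possible only when $M<2AC^2$. On that bounded range, Markov's inequality already gives a bound of the required form, with $c=\epsilon/(4A^2C^4)$.

That constant can be smaller than the value $\epsilon^2/(2(A^2+A)C^3)$ computed in the proof in \citep{dong}. Applying Markov's inequality to an exponential instead, by Hoeffding's method \citep{hoeffding}, improves on their value.

\begin{proposition}\label{prop:const}
Under the hypotheses of Theorem~\ref{thm:over}, for every $t$,
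\[
\Pp(U_t>M)\le\exp\Big(-\frac{\epsilon^2M^2}{2A^2C^3}\Big).
\]
\end{proposition}

One could instead let an evicted request keep its lengths. The two conventions agree through the first overflow, so $T$ times the bound above still bounds the probability of any overflow by time $T$. The expected number of overflows behaves differently.

\begin{proposition}\label{prop:keep}
If evicted requests keep their lengths, the conclusion of Theorem~\ref{thm:over} can fail, even when $b$ exceeds the arrival rate.
\end{proposition}

\section{Discussion}
Stability under flow control depends only on mean arrival rates. Second moments matter for the size of the queue, which the stability theorem does not address, and there the quadratic calculation of \citep{dong} remains useful. Suppose that $\E n_{1,k}^2<\infty$ and the system starts empty. Taking expectations in $Q_{t,k}^2\le(Q_{t-1,k}+n_{t,k}-b_k)^2$ and summing over $t$ gives a bound of Kingman's type \citep{kingman}:
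\[
\frac1T\sum_{t=0}^{T-1}\E Q_{t,k}\le\frac{\E(n_{1,k}-b_k)^2}{2(b_k-\lambda_k)}.
\]

The example behind Proposition~\ref{prop:keep} uses a request that does not fit in the cache by itself, which the hypotheses of \citep{dong} permit. We do not settle whether a bound comparable to Proposition~\ref{prop:const} holds with retained lengths when every request fits.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{(i) Memory.} In any slot, at most $b_k$ requests of class $k$ are generating their $j$th token. Hence
\[
U_t\le\sum_{k=1}^m b_k\sum_{j=1}^{o^{(k)}}(l^{(k)}+j)=\sum_{k=1}^m b_kw_k\le M.
\]

\paragraph{(ii) Queues.} Fix a class and omit its index. For an integer $T\ge1$, let $N=\min\{\tau,T\}$. Each of the first $N-1$ slots ends with a request still waiting, so each activates exactly $b$ requests. All of these were waiting initially or arrived by slot $N$. Therefore
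\[
b(N-1)\le Q_0+\sum_{t=1}^T n_t\,\one\{\tau\ge t\}.
\]
The event $\{\tau\ge t\}$ is determined by the arrivals before slot $t$, so it is independent of $n_t$. Since $\sum_{t=1}^T\Pp(\tau\ge t)=\E N$, taking expectations gives
\[
b(\E N-1)\le Q_0+\lambda\,\E N,
\qquad\text{that is,}\qquad
\E N\le\frac{Q_0+b}{b-\lambda}.
\]
Letting $T\to\infty$ proves (ii), and with it the stability theorem of \citep{dong}.

\paragraph{(iii) The joint state.} Start $X$ in any state $x$. Let $X'$ be a second system that is empty at the end of slot $1$ and receives the same arrivals as $X$ afterwards. The queue update $q\mapsto(q+n_{t,k}-b_k)^+$ is nondecreasing, so no queue of $X'$ is ever longer than its counterpart in $X$. Both class-$k$ queues are thus empty at time $\tau_k$, and from then on they hold and activate the same requests. After another $o^{(k)}$ slots, all class-$k$ requests activated by time $\tau_k$ have left. So $X_t=X'_t$ for all $t\ge\sigma:=\max_k(\tau_k+o^{(k)})$, and $\E_x\sigma<\infty$ by (ii).

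Let $P$ be the transition matrix, and let $\mu_t$ be the law at time $t$ from an empty start. Since $X'_t$ has law $\mu_{t-1}$,
\begin{equation}\label{eq:couple}
\sum_{t\ge1}\big\|P^t(x,\cdot)-\mu_{t-1}\big\|_1\le2\sum_{t\ge1}\Pp_x(\sigma>t)\le2\,\E_x\sigma<\infty.
\end{equation}
With $x$ empty, this reads $\sum_t\|\mu_t-\mu_{t-1}\|_1<\infty$. Hence $\mu_t$ converges in $\ell^1$ to a probability distribution $\pi$, and $\mu_t=\mu_{t-1}P$ gives $\pi=\pi P$. For general $x$, \eqref{eq:couple} now gives $P^t(x,\cdot)\to\pi$ in $\ell^1$. Any stationary distribution $\pi'$ then satisfies $\pi'=\pi'P^t\to\pi$, so $\pi'=\pi$. \qed

\subsection{Proof of Theorem~\ref{thm:over}}
Put $f_j(l,o)=(l+j)\one\{j\le o\}$, so that $0\le f_j\le2C$ and $\sum_{j=1}^Cf_j=w$. Fix $t$. Let $Y_j$ be the sum of $f_j$ over the requests activated in slot $t-j+1$, with $Y_j=0$ if $j>t$. This is the memory that those activations would demand in slot $t$ if none were evicted. Slot $s$ has at most $B_s$ activations, and $B_s$ is independent of $\mathcal H_{s-1}$. By Assumption~\ref{as},
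\begin{equation}\label{eq:ages}
U_t\le\sum_{j=1}^CY_j,\qquad 0\le Y_j\le2AC,\qquad \E[Y_j\mid\mathcal H_{t-j}]\le b\,\E_\nu f_j.
\end{equation}
Thus $U_t\le2AC^2$ and $\E U_t\le b\,\E_\nu w\le(1-\epsilon)M$. If $M\ge2AC^2$, overflow is impossible. Otherwise, Markov's inequality gives
\[
\Pp(U_t>M)\le1-\epsilon<e^{-\epsilon}\le\exp\Big(-\frac{\epsilon M^2}{4A^2C^4}\Big).
\]
Sum over $t=1,\ldots,T$. \qed

\subsection{Proof of Proposition~\ref{prop:const}}
Let $K=2AC$. As above, we may assume $M<CK$, so that $p=(1-\epsilon)M/(CK)$ lies in $(0,1)$. For $h>0$, convexity gives $e^{hY_j/K}\le1+(e^h-1)Y_j/K$. The variables $Y_{j+1},\ldots,Y_C$ are determined by $\mathcal H_{t-j}$. Applying \eqref{eq:ages} for $j=1,\ldots,C$ in turn, and then the arithmetic--geometric mean inequality, we get
\[
\E e^{hU_t/K}\le\prod_{j=1}^C\Big(1+(e^h-1)\frac{b\,\E_\nu f_j}{K}\Big)\le(1-p+pe^h)^C.
\]
The function $g(h)=\log(1-p+pe^h)$ satisfies $g(0)=0$, $g'(0)=p$, and $g''=g'(1-g')\le1/4$. Hence $g(h)\le ph+h^2/8$, and Markov's inequality gives
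\[
\Pp(U_t>M)\le\exp\Big(Cg(h)-\frac{hM}{K}\Big)\le\exp\Big(\frac{Ch^2}{8}-\frac{h\epsilon M}{K}\Big).
\]
Take $h=4\epsilon M/(CK)$. \qed

\subsection{Proof of Proposition~\ref{prop:keep}}
Take $M=C=7$ and $B_t=A=b=1$. In each slot, independently, one request arrives with probability $\lambda\in(0,1)$ and none arrives otherwise. A request is \emph{long}, with $(l,o)=(7,1)$, with probability $1/4$. Otherwise it is \emph{short}, with $(l,o)=(1,1)$. Then $\E_\nu w=7/2$, so the load condition holds with $\epsilon=1/2$.

A long request needs $8$ units of memory, so it is evicted whenever it is activated and never leaves. The first one arrives at expected time $4/\lambda$, and from then on every slot activates a request. Such a slot overflows unless that request is short, and each short request is activated at most once. The expected number of overflow events by time $T$ is therefore at least $T-4/\lambda-\lambda T$. For any $c>0$, this exceeds $Te^{-49c}$ when $\lambda<1-e^{-49c}$ and $T$ is large. \qed

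\end{document}
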